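# The Best Constant in Wavelet Oracle Inequalities With Non-Gaussian Errors

Claude

*Autonomous unpublished manuscript*

Under Gaussian errors, penalized least squares wavelet estimators come within a factor of about $2\log n$ of the risk of a keep-or-kill oracle. We study the smallest such factor over all estimators, as $n\to\infty$, when the errors are independent with a known common density that need not be Gaussian. The design is equispaced, and the wavelets are Haar or continuous with compact support. Suppose that the density is regular, has tails of type $\exp(-b|x|^\gamma)$ with $\gamma>0$, and is log-concave or symmetric unimodal. Then the best factor is asymptotically the largest energy per nonzero wavelet coefficient among signals whose Kullback–Leibler divergence from pure noise is at most $\log n$. It is attained by thresholding guided by local likelihood tests. For exponential power errors with $\gamma>2$ it is a constant factor below $2\log n$. For Laplace errors and the four-tap Daubechies wavelet it is at most about half of the factor of any least squares estimator with an additive penalty. For continuous positive densities with Pareto tails of index $\alpha>2$, the best factor has order $n^{2/\alpha}(\log n)^{2/\alpha-1}$, with an exact constant for the Haar wavelet, whereas additive penalties need order $n^{2/\alpha}$.

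KEY WORDS: Fisher information; Heavy tails; Kullback–Leibler divergence; Oracle inequalities; Penalized least squares; Thresholding; Wavelets.

## 1. INTRODUCTION

Much of the theory of wavelet regression rests on one inequality, which compares an estimator with an oracle that knows which coefficients exceed the noise level. Consider the model

$$Y_i=f(i/n)+\varepsilon_i,\qquad i=0,\ldots,n-1,\quad n=2^J,$$

in which the errors are independent with a known density $g$, mean 0, and variance 1. Let $\mathbf W$ be an orthogonal wavelet transform, $\mathbf f$ the vector of function values, and $\boldsymbol\theta=\mathbf{Wf}$. Write $\mathbf Z=\mathbf{WY}=\boldsymbol\theta+\boldsymbol\xi$. The oracle keeps $Z_\nu$ when $|\theta_\nu|>1$, and its risk is $\rho(\boldsymbol\theta)=\sum_\nu\min(\theta_\nu^2,1)$. For a fixed $c>0$, an oracle inequality with factor $\Lambda$ states that

$$E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le\Lambda\{c+\rho(\boldsymbol\theta)\}\qquad\text{for all }\boldsymbol\theta\in\mathbb R^n.\tag{1.1}$$

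For Gaussian errors, Donoho and Johnstone (1994) proved (1.1) for soft thresholding with $\Lambda\sim2\log n$ and showed that no estimator does better to first order; see also Foster and George (1994). Antoniadis and Fan (2001, theorem 3) obtained the factor $2\log n+2\log^{1/2}n$ for a large class of penalized least squares estimators. They suggested replacing the Gaussian likelihood by others and left the theory for future work. Higher order results for sparse Gaussian means are given by Johnstone (1994) and Guo, Weng, and Maleki (2022).

The closest earlier work on other error laws is that of Averkamp and Houdré (2003), who extended the oracle inequality for soft thresholding to many types of noise and studied the optimal thresholds. Antoniadis, Leporini, and Pesquet (2002) and Sardy, Antoniadis, and Tseng (2004) derived wavelet estimators from non-Gaussian likelihoods. Risks over smoothness classes were studied by Neumann and Spokoiny (1995), Averkamp and Houdré (2005), and Brown, Cai, and Zhou (2008), and for irregular designs by Haris, Simon, and Shojaie (2018). Comminges et al. (2021) found minimax rates for sparse vectors when non-Gaussian noise is added independently to each coordinate. In regression, however, the $\xi_\nu$ are uncorrelated but dependent, and a rule that treats one coefficient at a time cannot use this dependence. To our knowledge, the best factor in (1.1) over all estimators has not been determined in this setting.

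We determine it here. Let $D(u)$ be the Kullback–Leibler divergence of the law of $u+\varepsilon$ from that of $\varepsilon$, and put $\mathcal D(\mathbf v)=\sum_iD(v_i)$. With $\|\boldsymbol\theta\|_0$ the number of nonzero coefficients, define

$$\Omega_n(t)=\sup\left\{\frac{\|\boldsymbol\theta\|^2}{\|\boldsymbol\theta\|_0}:\ \boldsymbol\theta\ne0,\ \mathcal D(\mathbf W^T\boldsymbol\theta)\le t\right\}.\tag{1.2}$$

For regular densities with exponential-type tails that are log-concave or symmetric unimodal, the best factor is asymptotic to $\Omega_n(\log n)$. In the Gaussian case $\Omega_n(t)=2t$, so we recover the known first-order constant without sharpening it. In other cases the answer may depend on the Fisher information, on the tail of $g$, and on the shape of the wavelet.

Polynomial tails behave differently. A single outlier can be confused with a spike in $f$, but a spike occupies of order $\log n$ wavelet coefficients and is therefore expensive for the oracle too. Exploiting this improves on every additive penalty by a factor that tends to infinity.

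Section 2 gives the assumptions and constructs the first estimator. Sections 3 and 4 treat exponential-type and polynomial tails. Section 5 compares the results with penalized least squares, and Section 6 describes their scope. The proofs are in the appendixes.

## 2. THRESHOLDING GUIDED BY THE LIKELIHOOD

### 2.1 Wavelets and Oracle Constants

An orthonormal wavelet filter with $w_0+1$ taps generates discrete wavelets $\psi_l\in\ell_2(\mathbb Z)$, $l\ge1$. Each has sum zero and is supported in $[0,w_02^l)$. We call $l$ the scale, so that $l=1$ is the finest. The rows $\boldsymbol\psi_\nu$ of $\mathbf W$, $\nu=(l,k)$, are the $n$-periodizations of $\psi_l(\cdot-2^lk)$ for $1\le l\le J$ and $0\le k<n2^{-l}$. There is also a constant row, to which we assign scale $J$. Let $U_\nu$ be the interval $[2^lk,2^l(k+w_0))$ modulo $n$, or all points for the constant row. Throughout we assume the following.

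**(W)** There is a bounded, piecewise continuous $\psi$, vanishing outside $[0,w_0)$, such that $\sup_i|2^{l/2}\psi_l(i)-\psi(2^{-l}i)|\to0$ as $l\to\infty$.

This holds for the Haar wavelet. It also holds when the mother wavelet $\psi$ is continuous, because $2^{l/2}\psi_l(i)=\int\psi\{2^{-l}(x+i)\}\varphi(x)\,dx$, where $\varphi$ is the scaling function. It implies

$$\|\boldsymbol\psi_\nu\|_\infty\le C2^{-l/2}.\tag{2.1}$$

Here and below, $C$ denotes constants that do not depend on $n$ or $\boldsymbol\theta$. We write $\Lambda^*_{n,c}$ for the infimum of the factors $\Lambda$ for which some estimator satisfies (1.1).

### 2.2 Errors With Exponential-Type Tails

Our first class of error laws is defined by the following condition.

**(E)** $g=e^{-\phi}$, where $\phi$ is locally Lipschitz, $|\phi'|$ is bounded almost everywhere by a polynomial, and $\phi(x)\sim b|x|^\gamma$ as $|x|\to\infty$ for some $b,\gamma>0$.

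Examples are the normal, Laplace, and logistic laws, finite normal mixtures, and the exponential power laws with $\gamma\ge1$. Rescaled densities proportional to $\exp\{-(1+|x|)^\gamma\}$ give examples with $\gamma<1$. We have $D(u)=E\{\phi(\varepsilon+u)-\phi(\varepsilon)\}$. The Fisher information $\mathcal I=E\phi'(\varepsilon)^2$ is at least 1, with equality only for the normal law.

**Lemma 1.** Assume (E).

1. $D$ is continuous and is positive away from 0. Moreover, $D(u)\sim\mathcal Iu^2/2$ as $u\to0$, and $D(u)\sim b|u|^\gamma$ as $|u|\to\infty$.
2. For each $\delta>0$ there is $C_\delta$ such that, for all $u$ and $h$,
$$|D(u+h)-D(u)|\le\delta D(u)+C_\delta D(h),$$
$$\operatorname{var}\{\phi(\varepsilon+u)-\phi(\varepsilon)\}\le\delta D(u)^2+C_\delta D(u).$$
3. Put $\gamma_0=\min(\gamma,2)$ and $x_n=(\log n)^{1/\gamma_0}$, and fix $s>0$. Then $\mathcal D(\mathbf v)\le s\log n$ implies $\|\mathbf v\|\le Cx_n$, and $\Omega_n(s\log n)\asymp x_n^2$.

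Our tests are applied to residuals, so they must be stable under small perturbations. The next lemma supplies Lipschitz substitutes for the log likelihood ratio.

**Lemma 2.** Assume (E) and let $0<\eta<1$. There are a constant $M$ and functions $\ell_u$, $u\ne0$, with Lipschitz constant at most $MD(u)/|u|$, such that

$$Ee^{\ell_u(\varepsilon)}\le1,\qquad E\ell_u(u+\varepsilon)\ge(1-\eta)D(u).$$

With $\ell_0=0$, our statistic for the presence of a signal $\mathbf v\neq0$ is

$$S_{\mathbf v}(\mathbf y)=\mathcal D(\mathbf v)^{-1}\sum_i\ell_{v_i}(y_i).$$

### 2.3 The Estimator

We use a standard bound for weighted sums of independent, centered, sub-Weibull variables (Kuchibhotla and Chakrabortty 2022, theorem 3.1). Under (E), it gives a constant $C$, depending only on $g$, such that

$$P\{|\langle\mathbf e,\boldsymbol\varepsilon\rangle|>Ct^{1/\gamma_0}\}\le2e^{-t}\qquad\text{for }\|\mathbf e\|=1,\ t\ge1.\tag{2.2}$$

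Choose a constant $A$ such that $T=Ax_n$ satisfies $P\{|\langle\mathbf e,\boldsymbol\varepsilon\rangle|>T/2\}\le n^{-5}$ for every unit vector $\mathbf e$. By Lemma 1, there is a fixed integer $K$ with

$$9T^2\le K\,\Omega_n(\log n)\qquad\text{for all large }n.\tag{2.3}$$

Put $R=\lceil6\log_2T\rceil$ and $\tau=(\log n)^{1/4}$. Join two indices by an edge when their intervals $U_\nu$ meet and their scales differ by at most $R$. A *cluster* is a nonempty set of at most $2K$ indices with diameter at most $4K$ in this graph. A subscript $G$ on a vector sets its coordinates outside $G$ to zero.

Fix $0<\eta\le1/24$ and proceed in three steps.

1. Form the pilot estimate $\tilde\theta_\nu=Z_\nu1(|Z_\nu|>2T)$ and the residuals $\tilde{\mathbf Y}=\mathbf Y-\mathbf W^T\tilde{\boldsymbol\theta}$.
2. *Flag* a cluster $G$ if $\|\mathbf Z_G\|>2T$. Flag it also if there is an integer vector $\boldsymbol\beta$, supported in $G$ and with $\|\boldsymbol\beta\|_\infty\le4T$, for which $\mathbf v=\mathbf W^T\boldsymbol\beta$ satisfies
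$$\mathcal D(\mathbf v)\ge(1+6\eta)\log n,\qquad S_{\mathbf v}(\tilde{\mathbf Y})\ge1-3\eta.\tag{2.4}$$
3. Set $\hat\theta_\nu=Z_\nu$ if $|Z_\nu|>\tau$ and $\nu$ belongs to a flagged cluster. Otherwise set $\hat\theta_\nu=0$.

The likelihood thus decides where a signal is present, and a low threshold is applied there. Several ingredients are familiar. Pooling neighboring coefficients is the idea behind block thresholding (Cai 1999; Cai and Silverman 2001). Lowering a threshold near a detection is the hysteresis device of Canny (1986). Step 2 is a multiscale scan in the spirit of Arias-Castro, Donoho, and Huo (2005).

## 3. ORACLE INEQUALITIES FOR EXPONENTIAL-TYPE TAILS

### 3.1 Risk of the Estimator

**Theorem 1.** Under (W) and (E), the estimator of Section 2.3 satisfies

$$E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le\{1+o(1)\}\,\Omega_n\{(1+7\eta)\log n\}\,\rho(\boldsymbol\theta)+o(1),$$

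where both $o(1)$ terms are uniform in $\boldsymbol\theta\in\mathbb R^n$.

No sparsity or smoothness is assumed. The difficulty is that the likelihood does not factor over wavelet coefficients. The proof shows that crowded groups of coefficients are handled by their energy alone, and that all but a vanishing fraction of the other groups can be tested as if they were alone.

### 3.2 Optimality Among All Estimators

**Theorem 2.** Assume (W) and (E), and fix $c>0$ and $0<\eta<1$. For all large $n$,

$$(1-\eta)\,\Omega_n\{(1-\eta)\log n\}\le\Lambda^*_{n,c}\le(1+\eta)\,\Omega_n\{(1+\eta)\log n\}.\tag{3.1}$$

If $g$ is also log-concave, or symmetric and unimodal, then

$$\Lambda^*_{n,c}\sim\Omega_n(\log n).\tag{3.2}$$

The formula has a simple interpretation. A localized pattern can be placed at $n^{1-o(1)}$ positions, and it cannot be located when its divergence is below $\log n$. The statistician then loses its whole energy, while the oracle pays at most one unit per coefficient.

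### 3.3 Evaluation of the Constant

For $0<\gamma<2$, define

$$\kappa_\gamma=\sup_{\mathbf v}\frac{\|\mathbf v\|_2^2}{k(\mathbf v)\,\|\mathbf v\|_\gamma^2},$$

where $\mathbf v$ ranges over the nonzero finite combinations of the sequences $\psi_l(\cdot-2^lk)$ on $\mathbb Z$, and $k(\mathbf v)$ is the number of terms. This constant depends only on $\gamma$ and the filter.

**Corollary 1.** Assume (W) and (E), and fix $c>0$.

1. If $D(u)\ge\mathcal Iu^2/2$ for all $u$, then $\Lambda^*_{n,c}\sim2\mathcal I^{-1}\log n$. The condition holds for $g\propto\exp(-b|x|^\gamma)$ with $\gamma\ge2$.
2. If $\gamma<2$, then $\Lambda^*_{n,c}\sim\kappa_\gamma(b^{-1}\log n)^{2/\gamma}$.
3. For the Haar wavelet and symmetric log-concave $g$,
$$\Lambda^*_{n,c}\sim\max_{1\le l\le J}2^l\{D^{-1}(2^{-l}\log n)\}^2,$$
where $D^{-1}$ is the inverse of $D$ on $[0,\infty)$.

## 4. ORACLE INEQUALITIES FOR POLYNOMIAL TAILS

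We now replace (E) by a condition that includes the standardized Student laws.

**(P)** $g$ is continuous and positive, and $g(x)\sim b|x|^{-\alpha-1}$ as $|x|\to\infty$ for some $b>0$ and $\alpha>2$.

Direct integration gives, as $x\to\infty$,

$$E(|\varepsilon|-x)_+^2\sim b_1x^{2-\alpha},\qquad b_1=\frac{4b}{\alpha(\alpha-1)(\alpha-2)}.\tag{4.1}$$

Let $w\in(0,w_0]$ be the Lebesgue measure of $\{\psi\ne0\}$, and put

$$L=\frac2\alpha\log_2n,\qquad\Lambda_n(z)=\left(\frac{b_1n}{c}\right)^{2/\alpha}(zL)^{2/\alpha-1}.$$

**Theorem 3.** Assume (W) and (P), and fix $c>0$. Then

$$\{1-o(1)\}\Lambda_n(w_0)\le\Lambda^*_{n,c}\le\{1+o(1)\}\Lambda_n(w).$$

In particular, $\Lambda^*_{n,c}\asymp n^{2/\alpha}(\log n)^{2/\alpha-1}$. If $\psi\ne0$ almost everywhere on $[0,w_0)$, as for the Haar wavelet, then $\Lambda^*_{n,c}\sim\Lambda_n(w_0)$.

The upper bound comes from the following estimator. Fix $0<\eta<1/4$. In this section and Appendix E, let

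$$T=n^{1/\alpha}/\log n,\qquad\tau=2^{\eta L/4},\qquad m=2^{\lfloor L\rfloor}.$$

Call $\nu$ *retained* if $|Z_\nu|>T$, and put $\tilde\theta_\nu=Z_\nu1(|Z_\nu|>T)$. Say that $\nu$ lies *above* $\nu'$ if $U_\nu$ meets $U_{\nu'}$ and the scale of $\nu$ is at least that of $\nu'$. Form the blocks

$$B_j=\{(l,k):l\le(1-\eta)L,\ jm\le2^lk<(j+1)m\}.$$

Let $N_j$ count the indices $\nu\in B_j$ that satisfy $|Z_\nu|>\tau$ and lie above a retained index of $B_j$. Define

$$\hat{\boldsymbol\theta}_{B_j}=\left(1-\frac{\{\Lambda_n(w)N_j\}^{1/2}}{\|\tilde{\boldsymbol\theta}_{B_j}\|}\right)_+\tilde{\boldsymbol\theta}_{B_j},\tag{4.2}$$

with value 0 if $\tilde{\boldsymbol\theta}_{B_j}=0$. Outside the blocks, let $\hat\theta_\nu=\tilde\theta_\nu$.

The count $N_j$ estimates what the oracle would pay if the observed feature were signal, and (4.2) shrinks by as much as (1.1) then allows. Following a singularity across scales is an idea of Mallat and Hwang (1992). Blockwise soft thresholding with a fixed threshold appears in the rejoinder of Antoniadis and Fan (2001).

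## 5. COMPARISON WITH PENALIZED LEAST SQUARES

Any minimizer of $(z-\theta)^2/2+p_\nu(\theta)$ is nondecreasing in $z$, whatever the penalty $p_\nu$. Let $\Lambda^\circ_{n,c}$ be the best factor in (1.1) among rules $\hat\theta_\nu=\delta_\nu(Z_\nu)$ with nondecreasing $\delta_\nu$. This class contains soft and hard thresholding, the estimators in theorem 3 of Antoniadis and Fan (2001), and their versions with coefficient-dependent penalties.

Put $\gamma^*=\gamma/(\gamma-1)$ for $\gamma>1$ and $\gamma^*=\infty$ for $\gamma\le1$. Let $\kappa^\circ_\gamma=\sup_l\|\psi_l\|_{\gamma^*}^2$.

**Theorem 4.** Assume (W) and fix $c>0$.

1. Under (E) with $\gamma\ge2$, $\Lambda^\circ_{n,c}\ge\{2-o(1)\}\log n$.
2. Under (E) with $\gamma<2$, $\Lambda^\circ_{n,c}\ge\{\kappa_\gamma^\circ-o(1)\}(b^{-1}\log n)^{2/\gamma}$.
3. Under (P), $\liminf n^{-2/\alpha}\Lambda^\circ_{n,c}>0$.

Under (P), therefore, $\Lambda^\circ_{n,c}/\Lambda^*_{n,c}\to\infty$. For exponential power errors with $\gamma>2$, the ratio is asymptotically at least

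$$\mathcal I=\gamma^2\,\Gamma(2-1/\gamma)\,\Gamma(3/\gamma)/\Gamma(1/\gamma)^2>1.$$

For $\gamma<2$, we obtain a lower bound on $\kappa_\gamma$ from single wavelets and an upper bound by applying Hölder's inequality to each coefficient:

$$\sup_l\|\psi_l\|_\gamma^{-2}\le\kappa_\gamma\le\kappa_\gamma^\circ.$$

There is a second upper bound when $\gamma\le1$. A combination $\mathbf v$ of wavelets has sum zero, so its positive and negative parts have the same mass $s$. Then $\|\mathbf v\|_2^2\le2s^2$ and $\|\mathbf v\|_\gamma^\gamma\ge2s^\gamma$. Combinations of $k$ wavelets therefore contribute at most $2^{1-2/\gamma}/k$ to $\kappa_\gamma$.

For the Haar wavelet, these bounds give $\kappa_\gamma=2^{1-2/\gamma}$ for all $\gamma<2$. This equals $\kappa^\circ_\gamma$ when $1\le\gamma<2$, and we claim no gain in that case. When $\gamma<1$, it is smaller than $\kappa^\circ_\gamma=1/2$.

Consider next the Daubechies filter

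$$(h_0,h_1,h_2,h_3)=(1+\sqrt3,\ 3+\sqrt3,\ 3-\sqrt3,\ 1-\sqrt3)/(4\sqrt2).$$

We have $\psi_l(k)=\sum_ih_{i-2k}\psi_{l+1}(i)$, and both $|h_0|+|h_2|$ and $|h_1|+|h_3|$ are below 1. Hence $\|\psi_l\|_1$ increases with $l$. Since $\|\psi_1\|_1^{-2}=4(2-\sqrt3)/3$ exceeds $1/4$, it is the value of $\kappa_1$. On the other hand, $\kappa_1^\circ\ge h_1^2=(6+3\sqrt3)/16$. Table 1 collects some examples.

*Table 1. Leading Terms of the Oracle Factors for Errors of Unit Variance*

| Errors | Wavelet | Best factor $\Lambda^*_{n,c}$ | Lower bound for $\Lambda^\circ_{n,c}$ |
|---|---|---|---|
| Normal | any satisfying (W) | $2\log n$ | $2\log n$ |
| $g\propto\exp(-bx^4)$ | any satisfying (W) | $1.459\log n$ | $2\log n$ |
| Laplace | Haar | $.250\log^2n$ | $.250\log^2n$ |
| Laplace | Daubechies, four taps | $.179\log^2n$ | $.349\log^2n$ |
| (E) with $\gamma=1/2$ | Haar | $\frac18(b^{-1}\log n)^4$ | $\frac12(b^{-1}\log n)^4$ |
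| Student, 4 degrees of freedom | any satisfying (W) | order $(n/\log n)^{1/2}$ | order $n^{1/2}$ |

## 6. CONCLUDING REMARKS

The results are asymptotic in $n$ for a fixed, known error density. The estimator of Section 2.3 is built to attain the constant, and we have not studied its behavior at moderate sample sizes. Because $\mathbf f$ is an arbitrary vector, the theorems also apply when $\mathbf W$ is applied directly to $2^J$ ordered, unequally spaced observations. They do not cover the overparameterized design matrix that Antoniadis and Fan (2001) use for such data. We also leave open whether the same constants can be attained when $g$ is unknown.

## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* Continuity of $D$ follows by dominated convergence, and $D(u)>0$ for $u\neq0$ because the two laws differ. We have $D(u)=\int_0^uE\phi'(\varepsilon+s)\,ds$ and $E\phi'(\varepsilon)=0$. As $s\to0$,

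$$s^{-1}E\phi'(\varepsilon+s)=\int\phi'(x)\frac{g(x-s)-g(x)}s\,dx\to\mathcal I,$$

because the difference quotient is dominated by $C\exp(-b|x|^\gamma/2)$. This gives the expansion at 0.

As $|u|\to\infty$, the ratio $\{\phi(\varepsilon+u)-\phi(\varepsilon)\}/(b|u|^\gamma)$ tends to 1 and is dominated by $C(1+|\varepsilon|^\gamma)$. It therefore converges in $L_2$. This completes part 1 and shows that the variance in part 2 is $o\{D(u)^2\}$ at infinity. On bounded sets that variance is at most $Cu^2\le CD(u)$, by the bound on $\phi'$. The variance inequality follows.

By part 1, $D\{(1+s)u\}/D(u)\to1$ as $s\to0$, uniformly in $u\ne0$. This gives the first inequality of part 2 when $|h|\le s_\delta|u|$, for a suitable $s_\delta>0$. Otherwise $|u|$ and $|u+h|$ are at most a fixed multiple of $|h|$, and part 1 gives $D(u)+D(u+h)\le C_\delta D(h)$.

For part 3, the entries with $|v_i|\le1$ have total energy at most $C\mathcal D(\mathbf v)$. The others have energy at most $(\sum_{|v_i|>1}|v_i|^{\gamma_0})^{2/\gamma_0}\le C\mathcal D(\mathbf v)^{2/\gamma_0}$. This proves the upper bounds. For the lower bound on $\Omega_n$, take a small multiple of $x_n\boldsymbol\psi_\nu$, with $l=1$ if $\gamma\le2$ and $2^l\asymp\log^2n$ if $\gamma>2$. ∎

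*Proof of Lemma 2.* We treat three ranges of $u$.

For small $u$, choose a smooth, compactly supported $q$ with $E\{q(\varepsilon)-\phi'(\varepsilon)\}^2<\eta\mathcal I/2$. Put $\ell_u(y)=uq(y)-\log Ee^{uq(\varepsilon)}$. Since $Eq'(\varepsilon)=Eq(\varepsilon)\phi'(\varepsilon)$, a Taylor expansion gives

$$E\ell_u(u+\varepsilon)\ge\tfrac12u^2\left[\mathcal I-E\{q(\varepsilon)-\phi'(\varepsilon)\}^2\right]-C|u|^3.$$

All three requirements hold for $0<|u|\le u_0$ if $u_0$ is small.

For large $u$, choose $0<\delta<1/2$ with $(1-2\delta)^\gamma>1-\eta/2$. Let $\chi$ be 0 below $1-2\delta$, equal to 1 above $1-\delta$, and linear in between. Put

$$\ell_u(y)=(1-\eta/2)D(u)\chi(y/u)-\log2.$$

We have $P(|\varepsilon|>x)=\exp[-\{b+o(1)\}x^\gamma]$, $D(u)\sim b|u|^\gamma$, and $E\chi(1+\varepsilon/u)\to1$. The requirements therefore hold for $|u|\ge u_1$ if $u_1$ is large.

For $u_0\le|u|\le u_1$, let $\bar y$ be $y$ truncated to $[-B,B]$, and put $\bar\ell_u(y)=\phi(\bar y)-\phi(\bar y-u)$. As $B\to\infty$, uniformly in this range,

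$$Ee^{\bar\ell_u(\varepsilon)}\le1+P(|\varepsilon|>B)e^{o(B^\gamma)}\to1,\qquad E\bar\ell_u(u+\varepsilon)\to D(u).$$

Here $D$ is bounded away from 0, so $\ell_u=\bar\ell_u-\log Ee^{\bar\ell_u(\varepsilon)}$ works for a large fixed $B$. ∎

## APPENDIX B: PROOF OF THEOREM 1

Write $\Pi_n$ for any quantity bounded by a fixed power of $\log n$. Absolute values and inequalities between vectors are understood coordinatewise. Put $\mathcal S=\{\nu:|\theta_\nu|>1\}$ and $\mathbf h=\mathbf W^T\boldsymbol\theta_{\mathcal S^c}$, so that $\rho=\rho(\boldsymbol\theta)=|\mathcal S|+\|\mathbf h\|^2$. All estimates below are uniform in $\boldsymbol\theta$ and hold for large $n$.

### B.1 Preliminary Bounds

For $l\le l'$, (2.1) gives $\langle|\boldsymbol\psi_\nu|,|\boldsymbol\psi_{\nu'}|\rangle\le C2^{(l-l')/2}$. Also, $U_\nu$ meets a bounded number of intervals of each scale $l'\ge l$. Summing over the finer member of each pair, we obtain for $r\ge0$

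$$\sum_{\nu,\nu'\in\mathcal S:\ |l-l'|\ge r}\langle|\boldsymbol\psi_\nu|,|\boldsymbol\psi_{\nu'}|\rangle\le C2^{-r/2}|\mathcal S|.\tag{B.1}$$

Suppose that $\mathcal D(\mathbf v)\ge\log n$. Define $\mathbf a=\mathbf a(\mathbf v)$ by $a_i=MD(v_i)/\{|v_i|\mathcal D(\mathbf v)\}$, with $a_i=0$ if $v_i=0$. Since the errors are independent with unit variance, Lemma 2 gives

$$|S_{\mathbf v}(\mathbf y)-S_{\mathbf v}(\mathbf y')|\le\langle\mathbf a,|\mathbf y-\mathbf y'|\rangle,\qquad\operatorname{var}S_{\mathbf v}(\mathbf v+\boldsymbol\varepsilon)\le\|\mathbf a\|^2.\tag{B.2}$$

Moreover,

$$\frac{D(v_i)}{v_i^2\,\mathcal D(\mathbf v)}\le\omega_n:=\sup_{u\ne0}\min\left\{\frac1{u^2},\frac{D(u)}{u^2\log n}\right\},$$

and $\omega_n\to0$ because $D(u)/u^2$ is bounded on bounded sets. Hence

$$\|\mathbf a\|^2\le M^2\omega_n=o(1),\qquad\mathbf a\le M\omega_n|\mathbf v|\le|\mathbf v|.\tag{B.3}$$

The graph has degree at most $C2^R\le\Pi_n$. Each index thus belongs to at most $\Pi_n$ clusters, and step 2 involves at most $n\Pi_n$ tests.

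Let $\mathcal E$ be the event that $\|\boldsymbol\xi_G\|\le T$ for all clusters $G$. A $1/2$-net of the unit sphere in $\mathbb R^G$ needs at most $5^{2K}$ points, so $P(\mathcal E^c)\le\Pi_nn^{-4}$. Singletons are clusters, so $|\hat\theta_\nu-Z_\nu|\le2T$ always holds. The loss is therefore at most $8nT^2+2\|\boldsymbol\varepsilon\|^2$, and by the Cauchy–Schwarz inequality $\mathcal E^c$ contributes $o(1)$ to the risk.

On $\mathcal E$, the pilot estimate vanishes outside $\mathcal S$, and $|\tilde\theta_\nu-\theta_\nu|\le3T$. Thus

$$|\tilde{\mathbf Y}-\boldsymbol\varepsilon|\le\mathbf H:=|\mathbf h|+3T\sum_{\nu\in\mathcal S}|\boldsymbol\psi_\nu|.\tag{B.4}$$

The vector $\mathbf H$ is not random, and $\|\mathbf H\|^2\le CT^2\rho$ by (B.1).

### B.2 Indices Outside $\mathcal S$

Call a cluster $G$ *exposed* if it meets $\mathcal S$, or if the sum of $H_i^2$ over $\bigcup_{\nu\in G}U_\nu$ exceeds 1. Each point lies in $O(\log n)$ intervals, so there are at most $\Pi_n\rho$ exposed clusters.

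An index outside $\mathcal S$ can be kept in step 3 only if $|\xi_\nu|>\tau-1$. By (2.2), $E\xi_\nu^21(|\xi_\nu|>\tau-1)$ decays faster than every power of $1/\log n$. Indices outside $\mathcal S$ that are kept and lie in exposed clusters therefore contribute $o(1)\rho$ to the risk.

If $G$ is not exposed, then $\|\mathbf Z_G\|\le T+\sqrt{2K}\le2T$ on $\mathcal E$. It can then be flagged only through (2.4). By (B.2)–(B.4), this requires $S_{\mathbf v}(\boldsymbol\varepsilon)\ge1-4\eta$ for one of its test vectors. Lemma 2 and Markov's inequality bound the probability of each such event by

$$\exp\{-(1-4\eta)(1+6\eta)\log n\}\le n^{-1-\eta}.$$

The kept indices of such a cluster cost at most $T^2$ on $\mathcal E$, so their total expected cost is at most $\Pi_nn^{-\eta}$. The indices that are not kept cost at most $\|\mathbf h\|^2$. Altogether, $\mathcal S^c$ contributes at most $2\rho+o(1)$.

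### B.3 Indices in $\mathcal S$

We first partition $\mathcal S$ into clusters. Consider the connected components of the graph induced on $\mathcal S$. A component with fewer than $K$ indices is itself a cluster, and we call it *small*.

In any other component, choose a maximal set of centers whose mutual distances within the component exceed $2K$. Assign each index to a nearest center. Each cell has diameter at most $4K$. It contains the ball of radius $K$ about its center, and hence at least $K$ indices. Cut each cell into groups with sizes in $[K,2K)$. These groups are clusters.

For each part $G$ of this partition,

$$\|\hat{\boldsymbol\theta}_G-\boldsymbol\theta_G\|^2\le\sum_{\nu\in G}(\tau+|\xi_\nu|)^2+\|\boldsymbol\theta_G\|^21(G\text{ is not flagged}).$$

The first terms have total expectation at most $(\tau+1)^2\rho=o(x_n^2)\rho$.

Put $\Omega=\Omega_n\{(1+7\eta)\log n\}$. On $\mathcal E$, an unflagged cluster has $\|\boldsymbol\theta_G\|\le3T$. By (2.3), the second term is then at most $|G|\Omega$ whenever $|G|\ge K$. By (1.2), the same bound holds whenever $\mathcal D(\mathbf W^T\boldsymbol\theta_G)\le(1+7\eta)\log n$. These parts together contribute at most $\Omega\rho$.

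It remains to treat the family $\mathcal G$ of small components for which $\|\boldsymbol\theta_G\|\le3T$ and $\mathcal D(\mathbf W^T\boldsymbol\theta_G)>(1+7\eta)\log n$. Each costs at most $9T^2\le K\Omega$ if it is missed. It therefore suffices to prove

$$\sum_{G\in\mathcal G}P(\mathcal E,\ G\text{ is not flagged})=o(1)\rho.\tag{B.5}$$

Round $\boldsymbol\theta_G$ to an integer vector $\boldsymbol\beta^G$, and put $\mathbf v^G=\mathbf W^T\boldsymbol\beta^G$ and $\mathbf a^G=\mathbf a(\mathbf v^G)$. The rounding error has norm at most $\sqrt K$. By part 2 of Lemma 1, $\mathcal D(\mathbf v^G)\ge(1+6\eta)\log n$, so $\mathbf v^G$ is one of the test vectors.

If $\mathcal E$ occurs and $G$ is not flagged, then $\tilde{\boldsymbol\theta}_G=0$ and

$$|\tilde{\mathbf Y}-\mathbf v^G-\boldsymbol\varepsilon|\le\mathbf H^G:=|\mathbf W^T(\boldsymbol\theta_G-\boldsymbol\beta^G)|+|\mathbf h|+3T\sum_{\nu\in\mathcal S\setminus G}|\boldsymbol\psi_\nu|.$$

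Because the test in (2.4) fails, either $\langle\mathbf a^G,\mathbf H^G\rangle>\eta$ or $S_{\mathbf v^G}(\mathbf v^G+\boldsymbol\varepsilon)<1-2\eta$. The latter statistic has mean at least $1-\eta$. By (B.2) and Chebyshev's inequality, the sum in (B.5) is at most

$$\eta^{-2}\sum_{G\in\mathcal G}\|\mathbf a^G\|^2+\eta^{-1}\sum_{G\in\mathcal G}\langle\mathbf a^G,\mathbf H^G\rangle.$$

By (B.3), the first sum and the contribution of the rounding errors are $o(1)\rho$.

Also by (B.3), $\mathbf a^G\le4T\sum_{\nu\in G}|\boldsymbol\psi_\nu|$. Indices in different components have disjoint intervals or scales more than $R$ apart. Hence (B.1) bounds the contribution of the last term of $\mathbf H^G$ by $CT^22^{-R/2}\rho\le C\rho/T$. It bounds the cross terms in the following square in the same way:

$$\Big\|\sum_{G\in\mathcal G}\mathbf a^G\Big\|^2\le M^2\omega_n\rho+C\rho/T=o(1)\rho.$$

Since $\|\mathbf h\|^2\le\rho$, the Cauchy–Schwarz inequality gives $\sum_G\langle\mathbf a^G,|\mathbf h|\rangle=o(1)\rho$. This proves (B.5). As $\Omega\asymp x_n^2\to\infty$, the theorem follows. ∎

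## APPENDIX C: PROOF OF THEOREM 2

The upper bound in (3.1) follows from Theorem 1, applied with a smaller $\eta$. For the lower bound we adapt the sparse-prior argument of Donoho and Johnstone (1994), using patterns of several wavelets in place of single coefficients. Put $t=(1-\eta)\log n$.

*Reduction to fine scales.* Let $\mathbf v=\mathbf W^T\boldsymbol\theta$ attain $\Omega_n(t)$ up to a factor $1-o(1)$. By Lemma 1, $\|\mathbf v\|\le Cx_n$, and hence $\|\boldsymbol\theta\|_0\le K_0$ for a constant $K_0$. Let $r=\lceil4\log_2x_n\rceil$. One of the bands $(jr,(j+1)r]$, $0\le j\le K_0$, contains no scale used by $\boldsymbol\theta$. Write $\mathbf v=\mathbf v'+\mathbf v''$, where $\mathbf v'$ uses the scales below this band and $\mathbf v''$ those above it.

The support $U$ of $\mathbf v'$ has at most $C2^{jr}$ points, and $\|\mathbf v''\|_\infty\le Cx_n2^{-(j+1)r/2}$. Hence $\|\mathbf v''\|_\infty\to0$ and $\sum_{i\in U}(v_i'')^2\to0$. By Lemma 1, both $\mathcal D(\mathbf v')$ and $\mathcal D(\mathbf v'')$ are at most $\{1+o(1)\}t$.

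Energies and numbers of coefficients add, so one of the two parts has at least as much energy per coefficient as $\mathbf v$. If that part is $\mathbf v''$, the expansion of $D$ at 0 gives $\|\mathbf v''\|^2\le\{2+o(1)\}t/\mathcal I$. We then replace it by $(2t/\mathcal I)^{1/2}\boldsymbol\psi_{(r,0)}$, whose divergence is asymptotic to $t$.

In either case we obtain a vector, again denoted by $\mathbf v$, with $k\le K_0$ nonzero coefficients, all at scales at most $l^*=(K_0+1)r$, such that

$$\mathcal D(\mathbf v)\le\{1+o(1)\}t,\qquad\|\mathbf v\|^2/k\ge\{1-o(1)\}\Omega_n(t).$$

*The prior.* Translates of $\mathbf v$ by multiples of $2^{l^*}$ also have $k$ nonzero coefficients. Both $2^{l^*}$ and the support size $s$ of $\mathbf v$ are at most $\Pi_n$, and each translate meets at most $s^2$ translates. We can therefore choose $N=n^{1-o(1)}$ translates with disjoint supports. Include each in $\mathbf f$ independently with probability $\pi=n^{-1+\eta/4}$. Then $N\pi\to\infty$ and $E\rho\le N\pi k$.

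When a given translate is present, its log likelihood ratio is distributed as $X=\sum_i\{\phi(\varepsilon_i+v_i)-\phi(\varepsilon_i)\}$. By Lemma 1, $X$ has mean $\mathcal D(\mathbf v)$ and variance $o(\log^2n)$. Thus $\pi e^X\to0$ in probability. The Bayes risk is

$$N\pi\|\mathbf v\|^2\,E\frac{1-\pi}{1-\pi+\pi e^X}\sim N\pi\|\mathbf v\|^2.$$

Averaging (1.1) over the prior gives

$$\Lambda^*_{n,c}\ge\{1-o(1)\}\frac{N\pi\|\mathbf v\|^2}{c+N\pi k}\ge\{1-o(1)\}\Omega_n(t).$$

*Proof of (3.2).* For $0<s<1$, let $q_s=\sup_{u\ne0}D(su)/D(u)$. If $g$ is log-concave, then $D$ is convex and $q_s\le s$. If $g$ is symmetric and unimodal, then $D$ is even, and for $u>0$,

$$D'(u)=\int_0^\infty\phi'(x)\{g(x-u)-g(x+u)\}\,dx>0.$$

Indeed, the integrand is nonnegative, and it is positive wherever $x>u$ and $\phi'(x)>0$. The ratio $D(su)/D(u)$ is then below 1, with limits $s^2$ at 0 and $s^\gamma$ at infinity. So again $q_s<1$.

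Multiplying a vector by $s$ shows that $\Omega_n(q_st)\ge s^2\Omega_n(t)$ for every $t$. If $\eta$ is so small that $(1-\eta)/(1+\eta)\ge q_s$, the two values of $\Omega_n$ in (3.1) are within a factor $s^2$ of each other. They enclose $\Omega_n(\log n)$. Let $\eta\to0$ and then $s\to1$. ∎

## APPENDIX D: PROOF OF COROLLARY 1

Let $t=s\log n$ with $s>0$ fixed. For parts 1 and 2 it suffices, by (3.1), to find the leading term of $\Omega_n(t)$.

*Part 1.* The hypothesis gives $\Omega_n(t)\le2t/\mathcal I$. A single wavelet with $2^l\asymp\log^2n$ attains this bound asymptotically. For the exponential power law with $\gamma\ge2$,

$$D''(u)=b\gamma(\gamma-1)E|\varepsilon+u|^{\gamma-2}\ge D''(0)=\mathcal I,$$

because $|\varepsilon+u|$ is stochastically at least $|\varepsilon|$ for a symmetric unimodal law.

*Part 2.* For a fixed finite combination $\mathbf v$, we have $\mathcal D(u\mathbf v)\sim bu^\gamma\|\mathbf v\|_\gamma^\gamma$ as $u\to\infty$. Hence $\Omega_n(t)\ge\{\kappa_\gamma-o(1)\}(t/b)^{2/\gamma}$.

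For the converse, take a near maximizer $\mathbf v$ with at most $K_0$ coefficients, as in Appendix C. Put $l_{j+1}=\lceil4l_j/\gamma\rceil$, where $l_0\to\infty$ so slowly that $2^{l_{K_0+1}}=o(\log n)$. Some band $(l_j,l_{j+1}]$ with $j\le K_0$ is unused. Split $\mathbf v=\mathbf v'+\mathbf v''$ at this band, and let $U$ be the support of $\mathbf v'$. Then

$$|U|\le C2^{l_j}=o(\log n),\qquad\|\mathbf v''\|_\infty\le Cx_n2^{-2l_j/\gamma}=o(x_n).$$

It follows that $\sum_U|v_i''|^\gamma=o(\log n)$, and hence $\sum_U(v_i'')^2=o(x_n^2)$. Outside $U$ we have $\mathbf v''=\mathbf v$, with energy at most

$$C\mathcal D(\mathbf v)\max(1,\|\mathbf v''\|_\infty^{2-\gamma})=o(x_n^2).$$

Thus $\|\mathbf v'\|^2=\|\mathbf v\|^2-o(x_n^2)$.

For every $\delta>0$ we have $b|u|^\gamma\le(1+\delta)D(u)+C_\delta$. Summing over $U$ gives $b\sum_U|v_i|^\gamma\le\{1+o(1)\}t$, and therefore $b\|\mathbf v'\|_\gamma^\gamma\le\{1+o(1)\}t$. Cutting the circle away from the intervals used by $\mathbf v'$ identifies it with a combination of wavelets on $\mathbb Z$. The definition of $\kappa_\gamma$ now gives $\Omega_n(t)\le\{\kappa_\gamma+o(1)\}(t/b)^{2/\gamma}$.

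*Part 3.* Here $D$ is even and convex. For $\mathbf v=\mathbf W^T\boldsymbol\theta$, the quantity $2^{-l/2}|\theta_\nu|$ is at most the average of $|v_i|$ over $U_\nu$. Jensen's inequality gives $2^lD(2^{-l/2}\theta_\nu)\le\mathcal D(\mathbf v)$, with equality for a single wavelet. Hence $\Omega_n(t)=\max_l2^l\{D^{-1}(2^{-l}t)\}^2$, and (3.2) applies. ∎

## APPENDIX E: PROOF OF THEOREM 3

### E.1 Lower Bound

The argument is of the constrained-risk type (Brown and Low 1996). Suppose that (1.1) holds, and put $\hat{\mathbf f}=\mathbf W^T\hat{\boldsymbol\theta}$. We may assume $1\le\Lambda\le n^{2/\alpha}$. Let $\bar u=n^{1/\alpha}\log n$, and let $E_{i,u}$ denote expectation when $\mathbf f$ equals $u$ at the point $i$ and 0 elsewhere.

Such a signal has at most $w_0$ nonzero coefficients at each scale $l<J$, each of size at most $C|u|2^{-l/2}$. For $|u|\le\bar u$ it therefore has $\rho\le\bar\rho$, where $\bar\rho=w_0L+O(\log\log n)$. Put $x^2=\Lambda(c+\bar\rho)$, so that $x\to\infty$ and $x=o(\bar u)$. By (1.1) and Minkowski's inequality,

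$$E_{i,u}\hat f_i^2\ge(|u|-x)^2\qquad\text{for }x\le|u|\le\bar u.$$

We claim that, uniformly in $y$,

$$\int_{|u|\ge x}g(u)g(y-u)\,du\le\{1+o(1)\}g(y).\tag{E.1}$$

Fix a small $\delta>0$. Where $|y-u|\le\delta|u|$, we have $g(u)\le\{1+o(1)\}(1+\delta)^{\alpha+1}g(y)$. Elsewhere $|y|\le(1+\delta^{-1})|y-u|$, so $g(y-u)\le C_\delta g(y)$. That region contributes at most $C_\delta g(y)P(|\varepsilon|\ge x)$. Letting $\delta\to0$ proves (E.1).

Apply (E.1) to the density of $Y_i$, sum over $i$, and use (4.1). With $E_0$ denoting expectation at $\mathbf f=0$,

$$c\Lambda\ge\sum_iE_0\hat f_i^2\ge\{1-o(1)\}\sum_i\int_{x\le|u|\le\bar u}g(u)E_{i,u}\hat f_i^2\,du\ge\{1-o(1)\}nb_1x^{2-\alpha}.$$

Since $x^2\sim\Lambda w_0L$, this is the required lower bound.

### E.2 Upper Bound

Write $\Lambda=\Lambda_n(w)$, and define $\mathcal S$, $\rho$, and $\Pi_n$ as in Appendix B. Call $i$ an *outlier* if $|\varepsilon_i|>T_0=T/\log^2n$. By (P),

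$$p_0:=P(|\varepsilon|>T_0)\le\Pi_n/n,\qquad e_0:=E\varepsilon^21(|\varepsilon|>T_0)\le\Pi_n\Lambda/n.$$

Let $\boldsymbol\zeta$ be the wavelet transform of the vector with entries $\varepsilon_i1(|\varepsilon_i|>T_0)$. Then $\|E\boldsymbol\zeta\|\le\sqrt n\,e_0/T_0=o(1)$.

Let $\mathcal E$ be the event $\|\boldsymbol\xi-\boldsymbol\zeta\|_\infty\le T/2-1$. Bernstein's inequality gives $P(\mathcal E^c)\le2n\exp(-\log^2n/C)$. We always have $\|\hat{\boldsymbol\theta}-\mathbf Z\|^2\le2n(T^2+\Lambda)$, and the errors have a moment of order greater than 2. By Hölder's inequality, $\mathcal E^c$ contributes $o(1)$ to the risk. All losses and counts below are restricted to $\mathcal E$.

On $\mathcal E$, a retained index $\nu\notin\mathcal S$ satisfies

$$|Z_\nu|\le2|\zeta_\nu|,\tag{E.2}$$

so $U_\nu$ contains an outlier.

Let $V_j=\bigcup_{\nu\in B_j}U_\nu$. Then $|V_j|\le2m$, each point lies in at most two of the $V_j$, and the fraction of points lying in two is $O(2^{-\eta L})$. By Bessel's inequality,

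$$\|\boldsymbol\zeta_{B_j}\|^2\le\sum_{i\in V_j}\varepsilon_i^21(|\varepsilon_i|>T_0).\tag{E.3}$$

Call a block *active* if it meets $\mathcal S$. There are at most $\rho$ active blocks. Write $\hat{\boldsymbol\theta}-\boldsymbol\theta=\mathbf d+\mathbf d'$, where $\mathbf d$ equals $\hat{\boldsymbol\theta}-\tilde{\boldsymbol\theta}$ on active blocks, $\hat{\boldsymbol\theta}$ on inactive blocks, and 0 elsewhere.

*The remainder $\mathbf d'$.* On $\mathcal S$ we have $|d'_\nu|\le T+|\xi_\nu|$. On inactive blocks, $d'_\nu=-\theta_\nu$. At the other indices, $|d'_\nu|\le|\theta_\nu|+2|\zeta_\nu|$ by (E.2). At most $2n2^{-(1-\eta)L}$ indices lie outside the blocks, and $\operatorname{var}\zeta_\nu\le e_0$. Together with (E.3), this gives

$$E\|\mathbf d'\|^21_{\mathcal E}\le C\left\{(T^2+me_0)\rho+ne_02^{-(1-\eta)L}+1\right\}=o(\Lambda)(1+\rho).\tag{E.4}$$

*Active blocks.* Here $\|\mathbf d_{B_j}\|^2\le\Lambda N_j$. Only $O(\log n)$ indices lie above any given index. An index counted in the sum of the $N_j$ over active blocks is of one of three kinds.

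1. It belongs to $\mathcal S$. There are at most $\rho$ of these.
2. It is outside $\mathcal S$, lies above an index of $\mathcal S$, and has $|\xi_\nu|>\tau-1$. By Chebyshev's inequality, the expected number is at most $C\rho\tau^{-2}\log n$.
3. It lies above a retained index of its block that is outside $\mathcal S$. Each outlier in $V_j$ accounts for $O(\log^2n)$ of these, so the expected number is at most $C\rho\,mp_0\log^2n$.

Since $m\le n^{2/\alpha}$ and $\alpha>2$, the last two quantities are $o(1)\rho$. Active blocks therefore contribute at most $\{1+o(1)\}\Lambda\rho$ to $E\|\mathbf d\|^21_{\mathcal E}$.

*Regular points.* Choose $\delta>0$ and finitely many disjoint dyadic intervals of length $2^{-s}$, with total length at least $(1-\eta)w$, on which $|\psi|\ge2\delta$. Let $F(x)$ count the integers $k$ for which $x+k$ lies in these intervals.

For $i$ uniform on $\{0,\ldots,n-1\}$ and $s\le l\le J$, the variable $F(2^{-l}i)$ is bounded by $w_0$ and has mean at least $(1-\eta)w$. It depends only on the binary digits $l-s,\ldots,l-1$ of $i$. Apply Hoeffding's inequality to each residue class of $l$ modulo $s$, and use (W). For some $\epsilon>0$, all but a fraction $O(n^{-\epsilon})$ of the points satisfy

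$$\#\{\nu:\eta L\le l\le(1-\eta)L,\ |\boldsymbol\psi_\nu(i)|\ge\delta2^{-l/2}\}\ge(1-4\eta)wL.\tag{E.5}$$

Call $i$ *regular* if it satisfies (E.5) and lies in only one $V_j$. The indices counted in (E.5) then belong to $B_j$.

*Inactive blocks.* By (E.2) and (E.3),

$$\|\mathbf d_{B_j}\|^2\le4\sum_{i\in V_j}\varepsilon_i^21(|\varepsilon_i|>T_0).$$

Blocks for which $V_j$ has no outlier contribute nothing. Those with two or more outliers contribute at most $Cne_0mp_0=o(\Lambda)$ in total.

Suppose that $V_j$ has exactly one outlier $i$. For $\nu\in B_j$ with $i\in U_\nu$, put $r_\nu=Z_\nu-\varepsilon_i\boldsymbol\psi_\nu(i)$. For fixed $i$ and $j$, these $O(\log n)$ variables are independent of $\varepsilon_i$ and satisfy $Er_\nu^2\le2$. The following three cases are negligible.

1. Points $i$ that are not regular contribute at most $Cne_0(n^{-\epsilon}+2^{-\eta L})=o(\Lambda)$.
2. The case $\sum r_\nu^2>\tau^2$ contributes at most $Cne_0\tau^{-2}\log n=o(\Lambda)$.
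3. The case $|\varepsilon_i|>\bar u$ contributes at most $Cn\bar u^{2-\alpha}=o(\Lambda)$.

In the remaining case, every retained index of $B_j$ has $i\in U_\nu$, so $\|\tilde{\boldsymbol\theta}_{B_j}\|\le|\varepsilon_i|+\tau$. A retained index satisfies $C\bar u2^{-l/2}\ge T-\tau$, so its scale is $O(\log\log n)$. If there is a retained index, all indices in (E.5) lie above it, and they satisfy

$$|Z_\nu|\ge\delta T_02^{-(1-\eta)L/2}-\tau>\tau.$$

Thus either $\tilde{\boldsymbol\theta}_{B_j}=0$ or $N_j\ge(1-4\eta)wL$. By (4.2) and (4.1), this case contributes at most

$$nE\left[|\varepsilon|+\tau-\{(1-4\eta)\Lambda wL\}^{1/2}\right]_+^2\sim(1-4\eta)^{1-\alpha/2}c\Lambda.$$

Combining these bounds with (E.4) by Minkowski's inequality, we obtain, uniformly in $\boldsymbol\theta$,

$$E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le\{1+o(1)\}(1-4\eta)^{1-\alpha/2}\Lambda\,(c+\rho).$$

Since $\eta$ can be arbitrarily small, the upper bound follows. ∎

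## APPENDIX F: PROOF OF THEOREM 4

The variables $\xi_\nu$ at a given scale $l<J$ have a common law. Suppose that $2^l\le\Pi_n$, and that $x\to\infty$ satisfies $x\le\Pi_n$ and

$$P(\xi_\nu>x)\ge n^{-1+\eta}\tag{F.1}$$

for a fixed $\eta>0$. We show that $\Lambda^\circ_{n,c}\ge\{1-o(1)\}x^2$.

Suppose first that at least $\log n$ indices at this scale have $\delta_\nu(x)\le1$. Put $\theta_\nu=x-\sqrt x$ at these indices and 0 elsewhere. Each has $Z_\nu\le x$ with probability at least $1-1/x$, and hence, by monotonicity, risk at least $\{1-o(1)\}x^2$. The claim then follows from (1.1). Otherwise, all but $\log n$ of the indices have $\delta_\nu(x)>1$. The risk at $\boldsymbol\theta=0$ is then at least $(n2^{-l}-\log n)n^{-1+\eta}$, which exceeds $cx^2$ for large $n$.

For part 1, take $2^l\asymp\log^2n$ and $x^2=2(1-2\eta)\log n$. Since $x\|\boldsymbol\psi_\nu\|_\infty\to0$, we have $x^{-2}\log Ee^{sx\xi_\nu}\to s^2/2$ for every real $s$. The Gärtner–Ellis theorem (Dembo and Zeitouni 1998, theorem 2.3.6) gives $\log P(\xi_\nu>x)\sim-x^2/2$, and (F.1) follows. Let $\eta\to0$.

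For part 2, fix $l$. Choose $\mathbf z$ on the support of $\psi_l$ with $\|\mathbf z\|_\gamma=1$ and $\langle\mathbf z,\psi_l\rangle=\|\psi_l\|_{\gamma^*}$. Integrate the joint density of the errors on this support over a unit cube centered at $(x+\|\psi_l\|_1)\mathbf z/\|\psi_l\|_{\gamma^*}$. This gives

$$P(\xi_\nu>x)\ge\exp\left[-\{b+o(1)\}(x/\|\psi_l\|_{\gamma^*})^\gamma\right].$$

Thus (F.1) holds for $x=\|\psi_l\|_{\gamma^*}\{(1-2\eta)b^{-1}\log n\}^{1/\gamma}$. Let $\eta\to0$ and take the supremum over $l$.

For part 3, take $l=1$ and $x=n^{1/\alpha}$. The event that one error is large and the others are bounded shows that $P(\xi_\nu>x)\ge1/(Cn)$. If some index at this scale has $\delta_\nu(x)\le x/2$, the signal with the single coefficient $\theta_\nu=3x/4$ has $\rho=1$ and risk at least $\{1-o(1)\}x^2/16$. Otherwise the risk at 0 is at least $(n/2)(x^2/4)/(Cn)$. In both cases the factor in (1.1) is at least a constant times $n^{2/\alpha}$. ∎
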